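# A Short Least-Squares Proof that the True Parameters Are Optimal when Tuning a Moving Horizon State Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Simpson, Asprion, Muntwiler, Köhler and Diehl on system identification with a moving horizon estimator. The theorem states that, for a linear time-invariant system, the true parameter together with a suitable constant arrival cost minimizes the expected sum of squared prediction errors. We write the estimator as a minimum-norm problem and view the data as one randomly selected window. The orthogonality at the heart of the theorem then becomes a one-line matrix identity. The proof uses no Kalman filter, no conditional expectation and no Gaussian distribution, so the result also holds for non-Gaussian noise.

*Index Terms:* Estimation, system identification, least squares.

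## I. Introduction

The Prediction Error Method (PEM) identifies a dynamical system by selecting the model that best predicts the measured outputs [1]. Simpson et al. [2] compute these predictions by Moving Horizon Estimation (MHE) on short data windows. All windows share one arrival cost, which is tuned together with the model, so they can be processed in parallel.

Short windows create a statistical difficulty. The unknown initial state of a window is not forgotten, and its distribution can differ from one window to the next. Nevertheless, for Linear Time-Invariant (LTI) systems with Gaussian noise, the true parameter minimizes the expected objective when paired with the right arrival cost [2, Theorem 1].

Most of the original proof is spent on showing that the prediction errors are orthogonal to the past data, on average over the windows. It introduces an auxiliary Gaussian prior and identifies the MHE prediction with a Kalman prediction, hence with a conditional mean. To return to the actual distributions, it conditions repeatedly, expands a matrix polynomial into six terms, and matches coefficients.

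*Contribution:* We show that this construction can be dropped. If the average over the windows is taken first, the matrix that weights the MHE cost is exactly the inverse covariance of the unknown disturbances. The required orthogonality is then the equation that defines the MHE gain. The proof relies on no outside result, covers singular arrival covariances, and removes the Gaussian assumption.

*Related Work:* The only earlier proof of the theorem known to us is the one in [2]. We keep its choice of arrival cost and its closing argument, which expands a square using the fact that all predictions are affine in the data.

The other ingredients are classical. Orthogonal projection is the basis of Kalman's derivation of his filter [3]. The agreement between weighted least squares and best linear estimation, which involves only two moments, is developed in [4], [5]. The view of filtering as a search for the smallest disturbance that explains the data is presented by Willems [6]. Averaging through a random index is also a standard device. Our contribution is to combine these ideas into a direct proof.

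More recently, Simpson and Diehl [7] studied local minimizers of the PEM when the Kalman gain is identified. There, the initial state is known, so the difficulty above does not arise.

*Outline:* Sections II and III recall the setting and the method. Section IV contains the theorem and its proof. Section V examines two features of the statement on a scalar system, and Section VI concludes.

## II. Problem Statement

Consider the model

$$
x_{t+1}=A(\theta)x_t+B(\theta)u_t+w_t,\qquad y_t=C(\theta)x_t+v_t, \tag{1}
$$

with an unknown parameter $\theta\in\mathcal P$. The noise vectors $w_t$ and $v_t$ are mutually independent and have zero mean. Their covariances $Q(\theta)$ and $R(\theta)$ are positive definite for every $\theta\in\mathcal P$.

The data consist of $N$ windows of length $m$, which may overlap. For the window starting at $t=t^{(i)}$, define the stacked column vectors

$$
\begin{aligned}
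u^{(i)}&:=(u_t,\dots,u_{t+m-1}), & s^{(i)}&:=x_t,\\
z^{(i)}&:=(y_{t+1},\dots,y_{t+m-1}), & \tilde y^{(i)}&:=y_{t+m},\\
e^{(i)}&:=(w_t,\dots,w_{t+m-1},v_{t+1},\dots,v_{t+m}).
\end{aligned}
$$

The task in each window is to predict $\tilde y^{(i)}$ from $u^{(i)}$ and $z^{(i)}$. The initial state $s^{(i)}$ has finite second moments and is independent of the subsequent noise $e^{(i)}$. Both properties are also used in [2].

## III. Prediction Error Method with a Moving Horizon Estimator

### A. Moving Horizon State Estimation

Given the data $(u,z)$ of one window, with time counted from its start, the estimator minimizes

$$
\|x_0-\bar s\|_{\Sigma^{-1}}^2+\sum_{k=0}^{m-1}\|x_{k+1}-Ax_k-Bu_k\|_{Q^{-1}}^2+\sum_{k=1}^{m-1}\|z_k-Cx_k\|_{R^{-1}}^2 \tag{2}
$$

over $x_0,\dots,x_m$. Here $\|x\|_M^2:=x^\top Mx$, and the argument $\theta$ is omitted. The last sum runs over the $m-1$ outputs contained in $z$, as in [2, Section V-A].

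### B. Constant Arrival Cost

The arrival cost is fully parameterized by $\eta=(\bar s,\Sigma)$, with $\Sigma\succeq0$ as in [2, Eq. (10)]. For a singular $\Sigma$ we use the usual convention: $x_0-\bar s$ is restricted to the range of $\Sigma$, and the inverse is taken on that range. Formula (7) below shows that the resulting prediction is the continuous extension of the one for $\Sigma\succ0$.

### C. Prediction Error Method

The minimizer $\hat x$ of (2) yields the prediction $\hat y(u,z;\theta,\eta):=C(\theta)\hat x_m$. The method of [2] chooses $(\theta,\eta)$ to minimize

$$
V_N(\theta,\eta):=\sum_{i=1}^N\big\|\tilde y^{(i)}-\hat y(u^{(i)},z^{(i)};\theta,\eta)\big\|^2. \tag{3}
$$

## IV. Optimality of the True Parameter

**Assumption 1.** All input sequences $u^{(i)}$ have the same mean $\bar u$, and each $u^{(i)}$ is independent of $s^{(i)}$ and of $e^{(i)}$.

**Theorem 1.** *Let the data come from (1) with $\theta=\theta^\star\in\mathcal P$, and let Assumption 1 hold. Then there is an $\eta_N^\star$ such that*

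$$
(\theta^\star,\eta_N^\star)\in\arg\min_{\theta,\eta}\ \mathbb E\big[V_N(\theta,\eta)\big]. \tag{4}
$$

**Remark 1.** The case of Gaussian noise is [2, Theorem 1]. As there, no stability, observability or independence between windows is required, and the minimizer is not claimed to be unique.

*Proof.*

*1) Closed form of the predictions:* Fix any $(\theta,\eta)$, and collect the disturbances of a window and their weights in

$$
\begin{aligned}
\xi&:=(x_0-\bar s,\ w_0,\dots,w_{m-1},\ v_1,\dots,v_m),\\
W&:=\operatorname{diag}(\Sigma,\ Q,\dots,Q,\ R,\dots,R).
\end{aligned}
$$

Since (1) is linear, the outputs of the model have the form

$$
z=a(u)+F\xi,\qquad \tilde y=b(u)+G\xi, \tag{5}
$$

with matrices $F,G$ and affine functions $a,b$ determined by $(\theta,\eta)$. For $k<m$, the noise $v_k$ is added to $z_k$ and enters nowhere else. Hence $FWF^\top\succeq\operatorname{diag}(R,\dots,R)\succ0$.

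The residuals in (2) are the blocks of $\xi$ other than $v_m$. Taking $\xi$ as the variable therefore turns (2) into

$$
\underset{\xi\in\operatorname{range}W}{\text{minimize}}\ \ \|\xi\|_{W^{-1}}^2\qquad\text{subject to}\quad F\xi=z-a(u). \tag{6}
$$

The additional variable $v_m$ is unconstrained and vanishes at the solution $\hat\xi$, so $\hat y=b(u)+G\hat\xi$. This solution is

$$
\hat\xi=WF^\top\lambda,\qquad \lambda:=(FWF^\top)^{-1}\big(z-a(u)\big).
$$

Indeed, $\hat\xi$ is feasible, and any other feasible point is $\hat\xi+h$ with $h\in\operatorname{range}W$ and $Fh=0$. Its cost is larger by $\|h\|_{W^{-1}}^2$, because $h^\top W^{-1}\hat\xi=(Fh)^\top\lambda=0$. Thus

$$
\hat y=b(u)+K\big(z-a(u)\big),\qquad K:=GWF^\top(FWF^\top)^{-1}. \tag{7}
$$

In particular, $\hat y$ is affine in $(u,z)$ for every $(\theta,\eta)$.

*2) Definition of $\eta_N^\star$:* Draw a window uniformly at random, independently of everything else, and denote its variables by $s,e,u,z,\tilde y$. Then

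$$
\mathbb E\big[V_N(\theta,\eta)\big]=N\,\mathbb E\big\|\tilde y-\hat y(u,z;\theta,\eta)\big\|^2 .
$$

Set $\eta_N^\star:=(\mathbb E[s],\operatorname{Cov}[s])$, and from now on evaluate $a,b,F,G,W,K$ at $(\theta^\star,\eta_N^\star)$. The selected window satisfies (5) with $\xi=(s-\mathbb E[s],\,e)$, and

$$
\mathbb E[\xi]=0,\qquad \mathbb E[\xi\xi^\top]=W,\qquad \mathbb E[\xi u^\top]=0. \tag{8}
$$

The first two identities follow from the choice of $\eta_N^\star$, since each $e^{(i)}$ has zero mean, has covariance $\operatorname{diag}(Q,\dots,Q,R,\dots,R)$, and is independent of $s^{(i)}$. For the third, write $\xi^{(i)}:=(s^{(i)}-\mathbb E[s],\,e^{(i)})$. Assumption 1 gives

$$
\mathbb E[\xi u^\top]=\frac1N\sum_{i=1}^N\mathbb E[\xi^{(i)}]\,\bar u^\top=\mathbb E[\xi]\,\bar u^\top=0 .
$$

*3) Conclusion:* By (5) and (7), the prediction error at $(\theta^\star,\eta_N^\star)$ is $\varepsilon=(G-KF)\xi$. By (8), we have $\mathbb E[\varepsilon]=0$ and $\mathbb E[\varepsilon u^\top]=0$, and therefore

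$$
\mathbb E[\varepsilon z^\top]=(G-KF)WF^\top=0, \tag{9}
$$

where the last equality is the definition of $K$. So $\varepsilon$ is orthogonal to every affine function of $(u,z)$. By Step 1, the prediction error at any other $(\theta,\eta)$ is $\varepsilon+\delta$, where $\delta$ is such a function. Hence

$$
\mathbb E\big[V_N(\theta,\eta)\big]=N\,\mathbb E\|\varepsilon\|^2+N\,\mathbb E\|\delta\|^2\ \ge\ \mathbb E\big[V_N(\theta^\star,\eta_N^\star)\big], \tag{10}
$$

which proves (4). ∎

**Remark 2.** The inputs need no second moments. Independence makes $\xi u^\top$ integrable, and hence also $\varepsilon^\top\delta$, so (10) remains valid when $\mathbb E\|\delta\|^2=\infty$. For $m=1$, the vector $z$ is empty and the terms containing $F$ or $K$ are absent.

## V. Scalar Examples

The following examples are not part of the proof. They show why the statement must allow a singular $\Sigma$ and must assume finite second moments of the initial states.

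Take $N=1$, $m=2$, $A(\theta)=\theta\in\mathbb R$, $B=0$, $C=Q=R=1$ and $\theta^\star=1$. Formula (7) reads $\hat y=Kz+c$, with

$$
K=\theta\,\frac{\theta^2\Sigma+1}{\theta^2\Sigma+2},\qquad c=\theta(\theta-K)\bar s .
$$

The data are $z=s+w_0+v_1$ and $\tilde y=s+w_0+w_1+v_2$, so

$$
\mathbb E[V_1]=\mathbb E\big[((1-K)s-c)^2\big]+(1-K)^2+K^2+2. \tag{11}
$$

### A. A Deterministic Initial State

If $s=0$, then (11) is minimal exactly when $K=1/2$ and $c=0$. For $\theta=\theta^\star$, this forces $\Sigma=0$. Positive values of $\Sigma$ approach the minimum but do not attain it, so (4) would fail under the restriction $\Sigma\succ0$.

### B. A Heavy-Tailed Initial State

If $\mathbb E[s^2]=\infty$, then (11) is finite exactly when $K=1$. This value is attained at $\theta=2$ and $\Sigma=0$, whereas $\theta=\theta^\star$ gives $K<1$ for every $\Sigma$. So (4) would fail without the moment condition.

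## VI. Conclusion and Outlook

The optimality of the true parameter in [2] depends only on the first two moments of a randomly selected window. Once the arrival cost matches these moments, the MHE gain satisfies the normal equation (9), and no affine predictor does better. Identity (10) also describes all minimizers of the expected objective: they are the pairs $(\theta,\eta)$ whose predictions agree almost surely with those of $(\theta^\star,\eta_N^\star)$ on every window. A proof of asymptotic consistency would further require an identifiability condition and a law of large numbers, which are not addressed here.
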